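# Accelerated Local Curvature Descent: The Optimal Constant and the Price of Underestimated Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Richtárik, Giancola, Lubczyk and Yadav proved the rate $L_{\mathbf C}R^2/(2k)$ for convex functions equipped with a local curvature mapping $\mathbf C$, where $R$ is the initial distance to a minimizer. General acceleration theory improves this to $2L_{\mathbf C}R^2/(k+1)^2$. We go further with two methods. Under the same assumption, ALCD1 attains $L_{\mathbf C}R^2/(k(k+1))$, which is asymptotically optimal including the constant. ALCD2 needs no problem constants and can be much faster on a given function. If the upper model with matrix $\kappa\mathbf C+L\mathbf I$ is valid within distance $r$, it reaches accuracy $\varepsilon$ in $\mathcal O(\sqrt{LR^2/\varepsilon})+\tilde{\mathcal O}(\kappa+(R/r)^{2/3})$ oracle calls, simultaneously for all valid triples $(\kappa,L,r)$. Up to logarithms, deterministic methods need each of the three terms. In particular, $\kappa$ cannot be replaced by $\sqrt\kappa$.

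## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}f(x),\tag{1}$$
where $f$ is convex and differentiable and attains its minimum $f_\star$ at a point $x_\star$. An oracle call at $y$ returns $f(y)$, $\nabla f(y)$ and a positive semidefinite matrix $\mathbf C(y)$, which underestimates the curvature of $f$. We write $R=\|x_0-x_\star\|$.

### 1.1 First-order methods

**Local curvature descent.** Richtárik et al. [1] introduced this setting, together with a constant $L_{\mathbf C}$ that bounds the curvature missed by $\mathbf C$ (Assumption 2.1 below). Their main results, Theorems 4.1 and 4.2 of [1], give the bound $L_{\mathbf C}R^2/(2k)$ for two methods. LCD1 requires $L_{\mathbf C}$, and LCD2 requires $f_\star$.

**Acceleration with a model.** Their assumption supplies a $(0,L_{\mathbf C})$-model in the sense of Tyurin and Gasnikov [2], who extended Nesterov's acceleration [3] to such models. The order $1/k^2$ is therefore known. When $L_{\mathbf C}$ is given, this approach yields $2L_{\mathbf C}R^2/(k+1)^2$, the best bound we know of for a general mapping $\mathbf C$. The same constant appears in recent work on minorizing Gauss–Newton models [4].

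**Optimized methods.** For $\mathbf C\equiv\mathbf 0$, the optimized gradient method [5, 6] saves a further factor of two, and Drori [7] proved it optimal. For constant $\mathbf C$, the same saving follows from the composite method OptISTA [8]. These results do not cover a matrix that changes with the query point.

### 1.2 Second-order methods

**Stable Hessians.** Newton-type methods converge linearly when the upper and lower models differ by a bounded factor in the local Hessian norm [9, 10]. The rates in these papers are unaccelerated. For a Hessian that is stable on balls of radius $r$, Carmon et al. [11] obtained complexity $\tilde{\mathcal O}((R/r)^{2/3})$, multiplied by a factor depending on the stability constant.

**Monteiro–Svaiter acceleration.** That result builds on the framework of [12]. Carmon et al. [13] removed its bisection step by damping the momentum, a device we borrow. Additive errors in a Lipschitz Hessian are treated in [14, 15]. In our setting $\mathbf C$ may be discontinuous and may underestimate the curvature by an unknown factor. In exchange, it defines a global minorant.

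### 1.3 Notation

Norms are Euclidean or spectral unless indicated, and $\|x\|_{\mathbf H}^2=\langle\mathbf Hx,x\rangle$. The Bregman divergence and the lower model are
$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,$$
$$q_y(x)=f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|x-y\|^2_{\mathbf C(y)}.$$
We put $\ln_+=\max\{\ln,0\}$ and $1/\infty=0$. A tilde hides logarithmic factors.

## 2 Summary of Contributions

Both methods rest on one observation.

> Each new lower model lies below every earlier upper model. A step can therefore be analyzed in a metric that was known before the query, however much $\mathbf C$ changes at the new point.

We start from the assumption of [1].

**Assumption 2.1.** There are a mapping $\mathbf C:\mathbb R^d\to\mathbb S^d_+$ and a constant $L_{\mathbf C}\ge0$ such that, for all $x,y$,
$$D_f(x,y)\ge\tfrac12\|x-y\|^2_{\mathbf C(y)},\tag{2}$$
$$D_f(x,y)\le\tfrac12\|x-y\|^2_{\mathbf C(y)+L_{\mathbf C}\mathbf I}.\tag{3}$$

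Inequality (3) charges all missing curvature to $L_{\mathbf C}$, even when $\mathbf C$ is wrong only by a factor of two, or only far from $y$. The next definition separates these effects.

**Definition 2.1.** A triple $(\kappa,L,r)$ with $\kappa\ge1$, $L\ge0$ and $r\in(0,\infty]$ is *admissible* if
$$D_f(x,y)\le\tfrac12\|x-y\|^2_{\kappa\mathbf C(y)+L\mathbf I}\qquad\text{whenever }\|x-y\|\le r.\tag{4}$$

Thus (3) says that $(1,L_{\mathbf C},\infty)$ is admissible. The same function may have other admissible triples with $L\ll L_{\mathbf C}$.

### 2.1 The optimal constant

Under Assumption 2.1, ALCD1 closes the asymptotic factor of two between the known upper and lower bounds (Theorem 4.1).

### 2.2 Adaptation to the best triple

ALCD2 uses neither $L_{\mathbf C}$ nor $f_\star$, and adapts to all admissible triples at once (Theorem 4.2). The costs of $\kappa$, $L$ and $r$ add rather than multiply.

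| Method | Upper bound assumed | Needs | Oracle calls for accuracy $\varepsilon$ |
|---|---|---|---|
| LCD1, LCD2 [1] | (3) | $L_{\mathbf C}$ or $f_\star$ | $L_{\mathbf C}R^2/(2\varepsilon)$ |
| Model acceleration [2] | (3) | $L_{\mathbf C}$, for this constant | $\sqrt{2L_{\mathbf C}R^2/\varepsilon}$ |
| ALCD1 | (3) | $L_{\mathbf C}$ | $\sqrt{L_{\mathbf C}R^2/\varepsilon}$ |
| ALCD2 | (4), any triple | no constants | $\mathcal O(\sqrt{LR^2/\varepsilon})+\tilde{\mathcal O}(\kappa+(R/r)^{2/3})$ |

### 2.3 Lower bounds

For constant $\mathbf C$ and the triple $(\kappa,0,\infty)$, preconditioned acceleration halves the error in $\mathcal O(\sqrt\kappa)$ steps. For varying $\mathbf C$, we prove that deterministic methods need $\Omega(\kappa/\log^2\kappa)$ calls. We also show that the term $(R/r)^{2/3}$ is necessary up to logarithms (Section 7).

## 3 Two Flavors of Accelerated Local Curvature Descent

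### 3.1 Accelerated Local Curvature Descent 1

Let $L_{\mathbf C}>0$, since otherwise $f$ is quadratic. Set $z_0=x_0$ and $\mathbf M_0=L_{\mathbf C}\mathbf I$. For $k\ge1$, ALCD1 performs
$$\boxed{\begin{aligned}
y_k&=\tfrac{k-1}{k+1}x_{k-1}+\tfrac2{k+1}z_{k-1},\qquad \mathbf M_k=\mathbf C(y_k)+L_{\mathbf C}\mathbf I,\\
x_k&=y_k-\mathbf M_k^{-1}\nabla f(y_k),\\
z_k&=\operatorname*{argmin}_z\ \Big\{k\,q_{y_k}(z)+\tfrac12\|z-z_{k-1}\|^2_{\mathbf M_{k-1}}\Big\}.
\end{aligned}}$$
An iteration costs one oracle call and two linear solves. The update of $x_k$ is an LCD1 step from $y_k$, while the update of $z_k$ uses the previous metric $\mathbf M_{k-1}$. For $\mathbf C\equiv\mathbf 0$, this is the main recursion of the OBL-F method of Park and Ryu [16] with a known smoothness constant.

### 3.2 Accelerated Local Curvature Descent 2

The second method accumulates curvature in a matrix $\mathbf H$. It also keeps weighted averages $x,\bar f,\bar g$ of the queried points, values and gradients.

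**Initialization.** Choose any $L_0>0$, and set $z_0=x_0$, $\bar f_0=f(x_0)$ and $\bar g_0=\nabla f(x_0)$. Let $A_0$ be the first of $1/L_0,\ 1/(2L_0),\ 1/(4L_0),\dots$ satisfying the Armijo condition
$$f(x_0-A_0\bar g_0)\le f(x_0)-\tfrac{A_0}2\|\bar g_0\|^2.\tag{5}$$
Set $\mathbf H_0=\mathbf I+A_0\mathbf C(x_0)$ and $T_0=1$.

**Iteration.** We omit the index $k$ and mark index $k+1$ by a plus sign. First compute
$$\boxed{a=\frac AT,\qquad y=\frac{Ax+a\,(z-a\mathbf H^{-1}\bar g)}{A+a},\qquad g=\nabla f(y).}$$
Put $G=A(\bar f-f(y))+a\langle g,z-y\rangle$, and let $\gamma$ be the largest number in $[0,1]$ such that
$$\gamma G\ge\tfrac34\gamma^2a^2\|g\|^2_{\mathbf H^{-1}}.\tag{6}$$
Then update
$$\boxed{\begin{aligned}
A^+&=A+\gamma a,\qquad\mathbf H^+=\mathbf H+\gamma a\,\mathbf C(y),\\
z^+&=\operatorname*{argmin}_u\ \big\{\gamma a\,q_y(u)+\tfrac12\|u-z\|_{\mathbf H}^2\big\},\\
(x^+,\bar f^+,\bar g^+)&=\tfrac{(1-\gamma)A}{A^+}\,(x,\bar f,\bar g)+\tfrac{\gamma(A+a)}{A^+}\,(y,f(y),g),\\
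T^+&=\max\{1,T/2\}\ \text{ if }\gamma=1,\qquad T^+=2T\ \text{ if }\gamma<1.
\end{aligned}}$$
We call the iteration *full* if $\gamma=1$ and *damped* otherwise. It costs one oracle call and one new matrix factorization. For diagonal $\mathbf C$, both methods take $\mathcal O(d)$ arithmetic operations per iteration.

The damped weights and the doubling rule are adapted from [13]. Predicting a gradient by an earlier one is the idea behind optimistic acceleration [17]. The ingredients specific to our setting are the accumulated metric and the averaging of whole upper models (Lemma B.1).

## 4 Convergence Rates

**Theorem 4.1 (Convergence of ALCD1).** *Under Assumption 2.1 with $L_{\mathbf C}>0$, for every $k\ge1$,*
$$f(x_k)-f_\star\le\frac{L_{\mathbf C}\|x_0-x_\star\|^2}{k(k+1)}.$$

**Theorem 4.2 (Convergence of ALCD2).** *Assume (2). Let $(\kappa,L,r)$ be any admissible triple, let $\varepsilon>0$, and define*
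$$K=8\kappa+35\Big(\frac Rr\Big)^{2/3},\qquad \Lambda=\max\Big\{L_0,\ \kappa\|\mathbf C(x_0)\|+L,\ \frac{\|\nabla f(x_0)\|}r\Big\},\qquad J=1+\ln_+\frac{5\Lambda R^2}\varepsilon.$$
*The initialization takes at most $3+\log_2(\Lambda/L_0)$ oracle calls, and $f(x_k)-f_\star\le\varepsilon$ for every*
$$k>21\sqrt{\frac{LR^2}\varepsilon}+5KJ.$$
*If $\mathbf C(y)\succeq\mu\mathbf I$ for all $y$ and some $\mu>0$, the conclusion also holds for every $k>5\big(K+\sqrt{2L/\mu}\big)J$.*

The proofs are in Appendices A and B.

**Optimality of the constant.** Drori [7] proved the following. In dimension $d\ge k+1$, every deterministic first-order method with $k$ calls has worst-case error at least $LR^2/(2\theta_k^2)$ over convex $L$-smooth functions with a minimizer within distance $R$ of $x_0$. Here
$$\theta_0=1,\qquad\theta_i=\tfrac12\Big(1+\sqrt{1+4\theta_{i-1}^2}\Big)\ \ (0<i<k),\qquad\theta_k=\tfrac12\Big(1+\sqrt{1+8\theta_{k-1}^2}\Big),$$
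and $2\theta_k^2=(1+o(1))k^2$. These functions satisfy Assumption 2.1 with $\mathbf C\equiv\mathbf 0$. Together with Theorem 4.1, this shows that the dimension-free deterministic minimax error under Assumption 2.1 is
$$(1+o(1))\,\frac{L_{\mathbf C}R^2}{k^2}.$$

**Faster rates.** ALCD2 does not depend on the triple, so the analysis may choose the triple according to $\varepsilon$.

**Corollary 4.1.** *Assume (2), and suppose that for some $p>2$, $M>0$ and all $x,y$,*
$$D_f(x,y)\le\tfrac12\|x-y\|^2_{\kappa\mathbf C(y)+L\mathbf I}+\tfrac M2\|x-y\|^p.$$
*Then the number of calls ALCD2 needs for accuracy $\varepsilon$ is*
$$\mathcal O\big(\sqrt{LR^2/\varepsilon}\big)+\tilde{\mathcal O}\Big(\kappa+(MR^p/\varepsilon)^{2/(3p-2)}\Big).$$

*Proof.* Every triple $(\kappa,L+Mr^{p-2},r)$ with $r<\infty$ is admissible. Choose $r$ so that $(R/r)^{p-2/3}=MR^p/\varepsilon$. Then $\sqrt{Mr^{p-2}R^2/\varepsilon}=(R/r)^{2/3}=(MR^p/\varepsilon)^{2/(3p-2)}$. ∎

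The exponent is the familiar one from high-order acceleration [13]. Here it is reached using only values, gradients and $\mathbf C$.

## 5 Properties of Local Curvature

The first lemma is a standard way to verify (2). Recall from [1] that (2) is preserved under nonnegative sums and affine substitutions, with $\mathbf C$ transforming like a Hessian.

**Lemma 5.1.** *If $\Psi$ is convex, nondecreasing and differentiable on $[0,\infty)$, then $\psi(t)=\Psi(t^2)$ satisfies (2) with curvature $2\Psi'(t^2)$.*

*Proof.* We have $\psi(s)\ge\psi(t)+\Psi'(t^2)(s^2-t^2)$, and $s^2-t^2=2t(s-t)+(s-t)^2$. ∎

The second lemma explains why finite radii matter.

**Lemma 5.2.** *Under Assumption 2.1, $\mathbf C(y)\preceq\mathbf C(x_0)+L_{\mathbf C}\mathbf I$ for all $y$. Consequently $f$ is $(\|\mathbf C(x_0)\|+2L_{\mathbf C})$-smooth.*

*Proof.* We have $q_y(tv)\le f(tv)\le q_{x_0}(tv)+\frac{L_{\mathbf C}}2\|tv-x_0\|^2$. Divide by $t^2$ and let $t\to\infty$. Smoothness then follows from (3) and convexity. ∎

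Contrary to a remark in Section 4 of [1], Assumption 2.1 therefore admits only globally smooth functions. Theorem 4.2 goes beyond them, as Example 6.3 shows.

## 6 Examples

**Example 6.1 (Stiff penalties).** Let $\psi(t)=t^2+\sqrt{t^4+1}$. Lemma 5.1 gives the curvature $c(t)=2+2t^2/\sqrt{t^4+1}$. For all $s,t$,
$$\psi''(s)=2+\frac{2s^2}{\sqrt{s^4+1}}\cdot\frac{s^4+3}{s^4+1}\le8\le4c(t).$$
Consider $f(x)=\ell(x)+\lambda\sum_i\psi(\langle a_i,x\rangle-b_i)$, where $\ell$ is convex and $L$-smooth, $a_i\ne0$, and $\mathbf C$ comes from the penalty. The penalty is not quadratic, so the best $L_{\mathbf C}$ grows linearly in $\lambda$. However, $(4,L,\infty)$ is admissible for every $\lambda>0$. For a given $R$, the bound for ALCD2 grows like $\log\lambda$, whereas accelerated bounds based on $L_{\mathbf C}$ grow like $\sqrt\lambda$.

**Example 6.2 (Squared Huber regression).** Let $h_\delta(t)=t^2/2$ for $|t|\le\delta$, and $h_\delta(t)=\delta(|t|-\delta/2)$ otherwise. The function $\psi=h_\delta^2$ satisfies (2) with $c(t)=\min\{t^2,\delta^2\}$ [1, Example 6.1]. Since $\psi''(t+s)\le3c(t+s)\le6c(t)+6s^2$ almost everywhere, integration gives
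$$D_\psi(t+v,t)\le3c(t)v^2+\tfrac12v^4.$$
Hence $f(x)=\frac1n\sum_i\psi(\langle a_i,x\rangle-b_i)$ satisfies the hypothesis of Corollary 4.1 with $\kappa=6$, $L=0$, $p=4$ and $M=\frac1n\sum_i\|a_i\|^4$. This function also satisfies Assumption 2.1. ALCD2 needs $\tilde{\mathcal O}(\varepsilon^{-1/5})$ calls, against the bounds $\mathcal O(\varepsilon^{-1})$ of [1] and $\mathcal O(\varepsilon^{-1/2})$ of model acceleration.

**Example 6.3 (Cubic regularizer).** Let $f=\ell+\lambda\|\cdot\|_3^3$, with $\ell$ as above and $\mathbf C(x)=3\lambda\operatorname{Diag}(|x_i|)$. With a logistic loss, this objective appears in the experiments of [1], but it violates (3). For $\psi=|\cdot|^3$, integrating $\psi''(t+s)\le6|t|+6|s|$ gives $D_\psi(t+v,t)\le3|t|v^2+|v|^3$. Corollary 4.1 with $\kappa=2$, $p=3$ and $M=2\lambda$ yields the complexity
$$\mathcal O\big(\sqrt{LR^2/\varepsilon}\big)+\tilde{\mathcal O}\big(1+(\lambda R^3/\varepsilon)^{2/7}\big).$$

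## 7 Lower Bounds

In this section $x_0=0$. A method may choose its queries and its output $\hat x$ by any deterministic rule, and it sees the whole matrix $\mathbf C$ at every query.

**Theorem 7.1 (No acceleration in $\kappa$).** *Let $m\ge1$ be an integer, $n=2^m$ and $\kappa=18m^2n$. For every method making fewer than $n$ calls, there is a pair $(f,\mathbf C)$ on $\mathbb R^{n(n+1)}$ that satisfies (2), has $(\kappa,0,\infty)$ admissible, and obeys*
$$f(\hat x)-f_\star\ge\tfrac12\big(f(x_0)-f_\star\big)>0.$$

**Theorem 7.2 (The radius term).** *Let $n\ge2$ be even and $p=6+2\log_2n$. For every method making at most $n/2$ calls, there is a pair $(f,\mathbf C)$ on $\mathbb R^{n(n+1)}$ that satisfies (2), has $(3p,0,\frac1{8p})$ admissible and $R\le n^{3/2}$, and obeys*
$$f(\hat x)-f_\star\ge\tfrac18\big(f(x_0)-f_\star\big)>0.$$

The proofs are in Appendix C. Both instances have $L=0$, so multiplying $(f,\mathbf C)$ by a constant makes the error exceed any $\varepsilon$. Dilating the variable preserves $\kappa$ and $R/r$. A triple also stays admissible when $\kappa$ or $L$ increases or $r$ decreases. Combined with Drori's bound, the theorems give the worst-case complexity
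$$\tilde\Omega\Big(\sqrt{LR^2/\varepsilon}+\kappa+(R/r)^{2/3}\Big),$$
where the last term requires $\kappa$ to exceed an absolute constant times $\log(2+R/r)$. This matches Theorem 4.2 up to logarithmic factors, among which we count $J$.

Theorem 7.1 resembles the impossibility of accelerating Bregman methods [18], which concerns a different class and oracle.

## 8 Conclusion

We determined the leading constant of the minimax rate under the local curvature assumption. We also showed that underestimating the curvature by a factor $\kappa$ costs an additive $\tilde\Theta(\kappa)$ oracle calls, and that one method achieves this without knowing any problem constants.

Several questions remain open. We have not found the exact minimax value for finite $k$, and the constants of ALCD2 are not optimized. The lower bounds leave logarithmic gaps and cover deterministic methods only. We report no experiments.

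## References

1. P. Richtárik, S. M. Giancola, D. Lubczyk, R. Yadav. Local curvature descent: squeezing more curvature out of standard and Polyak gradient descent. arXiv:2405.16574, 2024.
2. A. Tyurin, A. Gasnikov. Fast gradient descent method for convex optimization problems with an oracle that generates a $(\delta,L)$-model of a function in a requested point. arXiv:1711.02747, 2017.
3. Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 1983.
4. Accelerated Gauss-Newton methods: uniform optimality with inexact, sketched and stochastic linearizations. arXiv:2612.45365.
5. Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 2014.
6. D. Kim, J. Fessler. Optimized first-order methods for smooth convex minimization. *Math. Program.*, 2016.
7. Y. Drori. The exact information-based complexity of smooth convex minimization. *J. Complexity*, 2017.
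8. U. Jang, S. Das Gupta, E. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704, 2023.
9. S. P. Karimireddy, S. Stich, M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.
10. R. Gower, D. Kovalev, F. Lieder, P. Richtárik. RSN: randomized subspace Newton. *NeurIPS*, 2019.
11. Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.
12. R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.
13. Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro-Svaiter acceleration. arXiv:2205.15371, 2022.
14. A. Agafonov et al. Advancing the lower bounds: an accelerated, stochastic, second-order method with optimal adaptation to inexactness. arXiv:2309.01570, 2023.
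15. L. Chen, C. Liu, L. Luo, J. C. S. Lui, J. Zhang. Optimal convex optimization with inexact second-order oracles. arXiv:2607.24520, 2026.
16. C. Park, E. Ryu. Optimal first-order algorithms as a function of inequalities. *JMLR*, 2024.
17. P. Joulani, A. Raj, A. György, C. Szepesvári. A simpler approach to accelerated optimization: iterative averaging meets optimism. *ICML*, 2020.
18. R.-A. Dragomir, A. Taylor, A. d'Aspremont, J. Bolte. Optimal complexity and certification of Bregman first-order methods. arXiv:1911.08510, 2019.
19. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
20. Y. Nesterov. Implementable tensor methods in unconstrained convex optimization. *Math. Program.*, 2021.

# Appendix

## A Accelerated Local Curvature Descent 1 (ALCD1)

Write $q_k=q_{y_k}$ and $A_k=k(k+1)/2$, so that $A_k-A_{k-1}=k$ and $A_k+A_{k-1}=k^2$. For $k\ge1$, let $m_k$ be the minimum of the upper model at $y_k$. This model is
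$$u_k(x):=q_k(x)+\tfrac{L_{\mathbf C}}2\|x-y_k\|^2=m_k+\tfrac12\|x-x_k\|^2_{\mathbf M_k}.$$
Assumption 2.1 gives $q_j\le f\le u_k$ for all $j,k\ge1$. Terms multiplied by $A_0=0$ are read as zero.

**Lemma A.1.** *For $k\ge1$,*
$$A_km_k\le A_{k-1}m_{k-1}+k\,q_k(z_k)+\tfrac12\|z_k-z_{k-1}\|^2_{\mathbf M_{k-1}}.$$

*Proof.* Put $s=(z_k-z_{k-1})/k$. From $A_ky_k=A_{k-1}x_{k-1}+kz_{k-1}$ and $k^2-A_{k-1}=A_k$, we get
$$A_k(y_k+s)=A_{k-1}(x_{k-1}-s)+kz_k.$$
By convexity of $q_k$ and $L_{\mathbf C}\mathbf I\preceq\mathbf M_{k-1}$,
$$A_km_k\le A_ku_k(y_k+s)\le A_{k-1}q_k(x_{k-1}-s)+k\,q_k(z_k)+\tfrac{A_k}2\|s\|^2_{\mathbf M_{k-1}}.$$
For $k\ge2$, the previous upper model gives
$$q_k(x_{k-1}-s)\le u_{k-1}(x_{k-1}-s)=m_{k-1}+\tfrac12\|s\|^2_{\mathbf M_{k-1}}.$$
The claim follows from $A_k+A_{k-1}=k^2$. ∎

**Proof of Theorem 4.1.** The quadratic minimized by $z_k$ has Hessian $\mathbf M_{k-1}+k\mathbf C(y_k)\succeq\mathbf M_k$. Comparing its values at $z_k$ and $x_\star$, and using $q_k(x_\star)\le f_\star$, we obtain
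$$k\,q_k(z_k)+\tfrac12\|z_k-z_{k-1}\|^2_{\mathbf M_{k-1}}+\tfrac12\|z_k-x_\star\|^2_{\mathbf M_k}\le kf_\star+\tfrac12\|z_{k-1}-x_\star\|^2_{\mathbf M_{k-1}}.$$
Together with Lemma A.1, this shows that $A_k(m_k-f_\star)+\frac12\|z_k-x_\star\|^2_{\mathbf M_k}$ is nonincreasing. Its initial value is $L_{\mathbf C}R^2/2$. Since $f(x_k)\le u_k(x_k)=m_k$, the theorem follows. ∎

## B Accelerated Local Curvature Descent 2 (ALCD2)

Fix an admissible triple $(\kappa,L,r)$. Note that $A_k$ is nondecreasing, $\mathbf H_{k+1}\succeq\mathbf H_k\succeq\mathbf I$, and $T_k\in\{1,2,4,\dots\}$.

### B.1 Initialization and invariants

By (4), condition (5) holds for every trial value at most $1/\Lambda$. Hence $A_0\ge1/(2\Lambda)$, and there are at most $2+\log_2(\Lambda/L_0)$ trials after the call at $x_0$. Moreover, $\frac{A_0}2\|\bar g_0\|^2\le f(x_0)-f_\star\le R\|\bar g_0\|$, so
$$A_0\|\bar g_0\|\le2R.\tag{7}$$

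For the analysis, average the curvature matrices with the same weights as the gradients:
$$\bar{\mathbf C}_0=\mathbf C(x_0),\qquad A^+\bar{\mathbf C}^+=(1-\gamma)A\bar{\mathbf C}+\gamma(A+a)\mathbf C(y).$$

**Lemma B.1.** *At every iteration, $A\bar{\mathbf C}\preceq4T\mathbf H$ and*
$$f(x+v)\le\bar f+\langle\bar g,v\rangle+\tfrac12\|v\|^2_{\kappa\bar{\mathbf C}+L\mathbf I}\qquad\text{for }\|v\|\le r.\tag{8}$$
*In particular, $f(x)\le\bar f$.*

*Proof.* The tuple $(x,\bar f,\bar g,\bar{\mathbf C})$ is a convex combination, with weights $\omega_i$, of tuples $(u_i,f(u_i),\nabla f(u_i),\mathbf C(u_i))$. Convexity gives $f(x+v)\le\sum_i\omega_if(u_i+v)$. Applying (4) to each term gives (8).

The matrix inequality holds initially. If it holds at one iteration, then $A+a\le2Ta$ gives
$$A^+\bar{\mathbf C}^+\preceq4(1-\gamma)T\,\mathbf H+2T\gamma a\,\mathbf C(y)\preceq4T^+\mathbf H^+.$$
The last step uses $(1-\gamma)T\le T^+$ and $T\le2T^+$, which hold for both full and damped iterations. ∎

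Define
$$\mathcal E=A(\bar f-f_\star)+\tfrac12\|z-x_\star\|^2_{\mathbf H},\qquad\xi=\gamma a\|g\|_{\mathbf H^{-1}},\qquad\eta=a\|\bar g\|_{\mathbf H^{-1}}.$$

**Lemma B.2.** *For all $k$, $f(x_k)-f_\star\le5R^2/(2A_k)$. Moreover, $\sum_{k\ge0}(\xi_k^2+\eta_k^2)\le658R^2$.*

*Proof.* By (2) and (7),
$$\mathcal E_0\le\tfrac12R^2+A_0\langle\bar g_0,x_0-x_\star\rangle\le\tfrac52R^2.$$
The quadratic $Q(u)=\gamma a\,q_y(u)+\frac12\|u-z\|^2_{\mathbf H}$ has Hessian $\mathbf H^+$ and minimizer $z^+$. Dropping the curvature term of $q_y$ shows that
$$\min Q\ge\gamma a\big(f(y)+\langle g,z-y\rangle\big)-\tfrac12\xi^2.$$
Since $\frac12\|z^+-x_\star\|^2_{\mathbf H^+}=Q(x_\star)-\min Q$ and $q_y(x_\star)\le f_\star$, it follows that
$$\tfrac12\|z^+-x_\star\|^2_{\mathbf H^+}\le\tfrac12\|z-x_\star\|^2_{\mathbf H}+\gamma a\big(f_\star-f(y)-\langle g,z-y\rangle\big)+\tfrac12\xi^2.$$
The averaging rule gives
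$$A^+(\bar f^+-f_\star)=A(\bar f-f_\star)-\gamma A(\bar f-f(y))+\gamma a(f(y)-f_\star).$$
Adding the last two displays and using (6), we find
$$\mathcal E^+\le\mathcal E-\gamma G+\tfrac12\xi^2\le\mathcal E-\tfrac14\xi^2.$$
As $f_\star\le f(x)\le\bar f$, this proves the first claim and gives $\sum_k\xi_k^2\le10R^2$.

Next, $\mathbf H^+\succeq\mathbf H$ and $A+a\le2Ta$ imply
$$\eta^+\le\frac{\|A^+\bar g^+\|_{\mathbf H^{-1}}}{T^+}\le\frac T{T^+}\big((1-\gamma)\eta+2\xi\big).$$
The right side is at most $4\xi$ for a full iteration, and at most $\eta/2+\xi$ for a damped one. In both cases $(\eta^+)^2\le\eta^2/2+32\xi^2$. By (7), $\eta_0\le2R$. Summing over any finite initial range gives $\sum_k\eta_k^2\le2\eta_0^2+64\sum_k\xi_k^2\le648R^2$. ∎

### B.2 Damped iterations

Damping at a large value of $T$ uses up a definite part of the sum in Lemma B.2.

**Lemma B.3.** *If an iteration is damped and $T\ge8\kappa+\sqrt{2LA}$, then $r<\infty$ and $\max\{\xi,\eta\}\ge Tr/8$.*

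*Proof.* The hypothesis gives $T^2\ge8\kappa T+2LA$. By Lemma B.1,
$$A(\kappa\bar{\mathbf C}+L\mathbf I)\preceq(4\kappa T+LA)\mathbf H\preceq\tfrac12T^2\mathbf H.\tag{9}$$
Put
$$u=a\mathbf H^{-1/2}g,\qquad\bar u=a\mathbf H^{-1/2}\bar g,\qquad e=u-\bar u,\qquad s=Tr.$$
Thus $\xi=\gamma\|u\|$ and $\eta=\|\bar u\|$. If $\|w\|\le s$, then $v=\mathbf H^{-1/2}w/T$ has norm at most $r$. Convexity, (8) and (9) give
$$f(y)+\langle g,x+v-y\rangle\le f(x+v)\le\bar f+\langle\bar g,v\rangle+\frac{\|w\|^2}{4A}.$$
Multiply by $A$, and use the identity $A(x-y)+a(z-y)=a^2\mathbf H^{-1}\bar g$. The result is
$$G\ge\langle u,\bar u\rangle+\langle e,w\rangle-\tfrac14\|w\|^2\qquad\text{for all }\|w\|\le s.\tag{10}$$

If $\|e\|\le s/2$, the choice $w=2e$ gives
$$G\ge\langle u,\bar u\rangle+\|e\|^2=\tfrac34\|u\|^2+\|\tfrac12u-\bar u\|^2.$$
Then $\gamma=1$, contrary to the hypothesis. Hence $\|e\|>s/2$, and in particular $r<\infty$.

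If $\eta\ge s/8$ we are done. Otherwise $\eta<\|e\|/4$, so $0<\|u\|\le\frac54\|e\|$. Taking $w=se/\|e\|$ in (10) gives
$$G\ge\tfrac12s\|e\|-\eta\|u\|\ge\big(\tfrac25-\tfrac18\big)s\|u\|\ge\tfrac14s\|u\|.$$
Since $G>0$ and $\gamma<1$, rule (6) gives $\gamma=4G/(3\|u\|^2)$. Therefore $\xi\ge s/3$. ∎

### B.3 Convergence proof

**Proof of Theorem 4.2.** Let $\Gamma(A)=K+\sqrt{2LA}$. Call iteration $k$ *exceptional* if it is damped and $T_k\ge\Gamma(A_k)$. By Lemmas B.2 and B.3, the number of exceptional iterations is at most
$$\frac{64\cdot658\,R^2}{K^2r^2}\le K,$$
because $64\cdot658\le35^3$. There are none if $r=\infty$.

Put $\bar A=5R^2/(2\varepsilon)$. By Lemma B.2, it suffices to bound every $n$ with $A_n<\bar A$. We divide iterations $0,\dots,n-1$ into three groups.

*Full iterations with $T_k<2\Gamma(A_k)$.* The function $W(A)=(2K+1)\ln A+4\sqrt{2LA}$ is increasing and concave, with $W'(A)=(2\Gamma(A)+1)/A$. At each of these iterations,
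$$W(A_{k+1})-W(A_k)\ge a_kW'(A_{k+1})=\frac{2\Gamma(A_{k+1})+1}{T_k+1}\ge1.$$
Their number is therefore at most $(2K+1)\ln(\bar A/A_0)+4\sqrt{2L\bar A}$.

*Full iterations with $T_k\ge2\Gamma(A_k)$.* Let $j<k$ be the last index with $T_j<T_k$, which exists because $T_0=1$. Iteration $j$ is damped and $T_j=T_k/2\ge\Gamma(A_j)$, so it is exceptional. The map $k\mapsto j$ is injective, because $k+1$ is the first index after $j$ at which $T$ returns to $T_j$. This group has at most $K$ members.

*Damped iterations.* Each raises $\log_2T$ by one, and each full iteration lowers it by at most one. Their number is thus at most the number of full iterations plus $\log_2T_n$. To reach $T_n$, a damped iteration must have occurred at each of the $\log_2T_n$ powers of two below $T_n$. At most $\Gamma(\bar A)$ of these powers are below $\Gamma(\bar A)$, and the others belong to exceptional iterations. Hence $\log_2T_n\le\Gamma(\bar A)+K$.

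Adding the counts and using $\bar A/A_0\le5\Lambda R^2/\varepsilon$, we obtain
$$n\le(4K+2)\ln\frac{\bar A}{A_0}+4K+9\sqrt{2L\bar A}\le5KJ+21\sqrt{\frac{LR^2}\varepsilon}.$$

Finally, suppose $\mathbf C\succeq\mu\mathbf I$. Then $\mathbf H\succeq\mu A\mathbf I$ by induction, so $LA\,\mathbf I\preceq(L/\mu)\mathbf H$. Inequality (9), and hence Lemma B.3, holds with $L/\mu$ in place of $LA$. Repeat the count with the constant threshold $\Gamma=K+\sqrt{2L/\mu}$ and $W(A)=(2\Gamma+1)\ln A$. This gives $n\le5\Gamma J$. ∎

## C Proofs of the Lower Bounds

### C.1 A resisting oracle

We use the classical argument of [19] in block form. Write $x=(x^1,\dots,x^n)$ with $x^j\in\mathbb R^{n+1}$. Let $e_j$ be a unit vector supported on block $j$, and put $t_j=\langle e_j,x\rangle$.

A family of pairs $(f,\mathbf C)$ indexed by $(e_1,\dots,e_n)$ is a *chain* if it has the following property for every $k$. At points with $t_k=\dots=t_n=0$, the oracle answer is a function of $x,e_1,\dots,e_k$ alone.

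**Lemma C.1.** *For every chain and every deterministic method making $N<n$ calls, there is a member of the chain on which the output satisfies $t_{N+1}=\dots=t_n=0$.*

*Proof.* At query $k$, choose $e_k$ orthogonal to the first $k$ queries, and answer with the function in the definition of a chain. At the end, choose the remaining $e_j$ orthogonal to all queries and to the output. Each choice imposes at most $n$ linear conditions in dimension $n+1$, so it is possible. Query $k$ is orthogonal to $e_k,\dots,e_n$, so every answer was correct. ∎

### C.2 Proof of Theorem 7.1

The instance is a binary tree of smoothed maxima. Each node adds curvature proportional to the inverse of its smoothing parameter.

Let $h=h_1$ be the Huber function of Example 6.2. It is convex, $1$-Lipschitz and $1$-smooth, with $0\le h(t)\le t^2/2$. For $0\le\ell\le m$, put
$$\sigma_\ell=\frac{2^\ell}{2mn},\qquad b_\ell=\frac{\ell\,2^\ell}{4mn},\qquad\varphi_\ell(s)=\max_{0\le\alpha\le1}\Big(\alpha s-\frac{\sigma_\ell}2\alpha^2\Big).$$
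Then $b_\ell=2b_{\ell-1}+\sigma_\ell/2$ and $b_m=1/4$. The function $\varphi_\ell$ is convex and $1/\sigma_\ell$-smooth, has derivative in $[0,1]$, and vanishes for $s\le0$. The smoothed maximum $S_\ell(u,w)=u+\varphi_\ell(w-u)$ is $1$-Lipschitz for $\|\cdot\|_\infty$, and
$$\max\{u,w-\sigma_\ell/2\}\le S_\ell(u,w)\le\max\{u,w\}.\tag{11}$$

We define $F_\ell:\mathbb R^{2^\ell}\to\mathbb R$ and vectors $c^\ell(t)\in\mathbb R^{2^\ell}$ recursively, starting from $F_0(t)=-t$ and $c^0=0$. Split $t=(t',t'')$ into halves and set
$$F_\ell(t)=S_\ell\big(F_{\ell-1}(t'),\,F_{\ell-1}(t'')-b_{\ell-1}\big)+\frac1{m2^\ell}\sum_jh(t_j),$$
$$c^\ell(t)=\big((1-\alpha)c^{\ell-1}(t'),\ \alpha\,c^{\ell-1}(t'')\big)+\frac1{m2^\ell}\mathbf 1.$$
Here $\alpha=\varphi_\ell'(s(t))$ and $s(t)=F_{\ell-1}(t'')-b_{\ell-1}-F_{\ell-1}(t')$.

**Lemma C.2.** *The following hold for $0\le\ell\le m$.*

1. *$F_\ell$ is $(1+\ell/m)$-Lipschitz for $\|\cdot\|_\infty$. Also $F_\ell(0)=0$ and $F_\ell(\mathbf 1)\le-1+\ell/(2m)$.*
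2. *If the last coordinate of $t$ is zero, then $F_\ell(t)\ge-b_\ell$.*
3. *If $t_j=0$ for all $j\ge k$, then $\partial_jF_\ell(t)=0$ for all $j>k$.*
4. *With $d_j=D_h(t_j+v_j,t_j)$,*
$$\sum_jc^\ell_j(t)\,d_j\le D_{F_\ell}(t+v,t)\le\frac{1+16m^2n}2\sum_jc_j^\ell(t)\,v_j^2.$$

*Proof.* All claims hold for $\ell=0$, and we argue by induction. Claim 1 follows from (11), the Lipschitz constants of $S_\ell$ and $h$, and $h(1)=1/2$. For claim 2, (11) gives
$$F_\ell(t)\ge F_{\ell-1}(t'')-b_{\ell-1}-\sigma_\ell/2\ge-b_\ell.$$

For claim 3, use $h'(0)=0$ and
$$\nabla F_\ell(t)=\big((1-\alpha)\nabla F_{\ell-1}(t'),\ \alpha\nabla F_{\ell-1}(t'')\big)+\frac1{m2^\ell}\big(h'(t_j)\big)_j.$$
If $k$ lies in the second half, the induction hypothesis for $t''$ suffices. Otherwise $t''=0$ and the last coordinate of $t'$ vanishes. Claims 1 and 2 then give $s(t)\le0$, so $\alpha=0$, and the induction hypothesis for $t'$ finishes the argument.

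For claim 4, the gradient formula gives the identity
$$\begin{aligned}D_{F_\ell}(t+v,t)={}&(1-\alpha)D_{F_{\ell-1}}(t'+v',t')+\alpha D_{F_{\ell-1}}(t''+v'',t'')\\&+D_{\varphi_\ell}\big(s(t+v),s(t)\big)+\frac1{m2^\ell}\sum_jd_j.\end{aligned}$$
By claim 1, $|s(t+v)-s(t)|\le2\|v'\|_\infty+2\|v''\|_\infty\le\sqrt8\,\|v\|$. Hence
$$0\le D_{\varphi_\ell}\big(s(t+v),s(t)\big)\le\frac{8\|v\|^2}{2\sigma_\ell}=\frac{16m^2n}2\cdot\frac{\|v\|^2}{m2^\ell}.$$
Both bounds now follow from the induction hypothesis, the recursion for $c^\ell$, and $d_j\le v_j^2/2$. ∎

Write $c_j=c_j^m(t)$. The recursion shows that $1/(mn)\le c_j\le1$. Define
$$f(x)=F_m(t)-\sum_jh(t_j)+\tfrac12\|x\|^2,\qquad\mathbf C(x)=\operatorname{Diag}(c_1\mathbf I,\dots,c_n\mathbf I).$$

*The two models.* For a displacement $u$, put $v_j=\langle e_j,u\rangle$. Then $0\le d_j\le\frac12v_j^2\le\frac12\|u^j\|^2$, and
$$D_f(x+u,x)=D_{F_m}(t+v,t)-\sum_jd_j+\tfrac12\|u\|^2.$$
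The lower bound in claim 4 gives
$$D_f(x+u,x)\ge\sum_j\Big(\tfrac12\|u^j\|^2-(1-c_j)d_j\Big)\ge\tfrac12\|u\|^2_{\mathbf C(x)}.$$
The upper bound in claim 4 and $c_j\ge1/(mn)$ give
$$D_f(x+u,x)\le\tfrac12(1+16m^2n+mn)\|u\|^2_{\mathbf C(x)}\le\tfrac\kappa2\|u\|^2_{\mathbf C(x)}.$$
Thus (2) holds and $(\kappa,0,\infty)$ is admissible. In particular, $f$ is strongly convex and has a minimizer.

*The chain property.* The quantities $f(x)$ and $\mathbf C(x)$ depend only on $t$ and $\|x\|$. Also
$$\nabla f(x)=x+\sum_j\big(\partial_jF_m(t)-h'(t_j)\big)e_j.$$
If $t_k=\dots=t_n=0$, the terms with $j>k$ vanish by claim 3. The family is therefore a chain.

*The error.* We have $f(x)\ge F_m(t)$, with equality at $x=0$ and at $x=\sum_je_j$. Claim 1 gives $f(0)=0$ and $f_\star\le-1/2$. By Lemma C.1 we may arrange $t_n=0$ at the output, so $f(\hat x)\ge-1/4$ by claim 2. Consequently
$$f(\hat x)-f_\star\ge-\tfrac14-f_\star\ge-\tfrac12f_\star=\tfrac12\big(f(0)-f_\star\big).\qquad∎$$

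### C.3 Proof of Theorem 7.2

We regularize the usual hard function for tensor methods [20]. Let $\sigma=1/(4n^2)=2^{4-p}$. With $e_{n+1}=0$, put $w_j=e_j-e_{j+1}$ and $s_j=\langle w_j,x\rangle$. Define
$$f(x)=\frac1p\sum_{j=1}^n|s_j|^p-t_1+\frac\sigma2\|x\|^2,\qquad\mathbf C(x)=\sigma\mathbf I+\sum_{j=1}^n|s_j|^{p-2}w_jw_j^\top.$$
Lemma 5.1 gives (2). If $t_k=\dots=t_n=0$, then $s_j=0$ for all $j\ge k$, so this family is a chain.

*The upper model.* Let $\|v\|\le1/(8p)$, so that $|\langle w_j,v\rangle|\le1/(4p)$. If $|s_j|\ge1/4$, then $|s_j+\langle w_j,v\rangle|\le(1+1/p)|s_j|$. Otherwise it is at most $1/2$. In both cases,
$$|s_j+\langle w_j,v\rangle|^{p-2}\le3|s_j|^{p-2}+2^{2-p}.$$
Since $\sum_jw_jw_j^\top\preceq4\mathbf I$, it follows that
$$\nabla^2f(x+v)\preceq p\sigma\mathbf I+3(p-1)\sum_j|s_j|^{p-2}w_jw_j^\top\preceq3p\,\mathbf C(x).$$
Integration shows that $(3p,0,\frac1{8p})$ is admissible.

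*The error.* Since $t_1=\sum_js_j$, the unregularized function equals $\sum_j(|s_j|^p/p-s_j)$. Its minimum $-n(1-1/p)$ is attained at $x^\circ=\sum_j(n+1-j)e_j$, and $\|x^\circ\|^2\le n^3$. Comparing $f(x_\star)$ with $f(x^\circ)$ gives $R\le\|x^\circ\|\le n^{3/2}$ and
$$-n\le f_\star\le-n(1-1/p)+n/8.$$
By Lemma C.1 we may arrange $s_j=0$ at the output for all $j>n/2$. Then $f(\hat x)\ge-\frac n2(1-1/p)$, and so
$$f(\hat x)-f_\star\ge\frac n2\Big(1-\frac1p\Big)-\frac n8\ge\frac n8\ge\frac18\big(f(0)-f_\star\big).\qquad∎$$
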